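# SECOND ORDER DIFFERENTIABILITY OF LOWER SEMICONTINUOUS FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every proper lower semicontinuous function on a separable Banach space of martingale type 2 has a quadratic second order epi-derivative at a dense set of points of its domain. No other Banach space has this property.

## 1. Introduction

By Alexandrov's theorem [1], a convex function on $\mathbb R^n$ has a second order Taylor expansion almost everywhere. Borwein and Noll [2] asked how much of this survives in Banach spaces. They showed that points of expansion may be entirely absent in $l_p$, $p<2$, and in nonseparable Hilbert space, and they found such points for convex integral functionals. Their main tool was the generalized second derivative of Rockafellar [16, 17], in which the difference quotients epi-converge and the limiting quadratic form may take the value $+\infty$.

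Two general existence theorems are known in infinite dimensions. Kato [11] proved that a lower semicontinuous convex function on a separable Hilbert space has a generalized second derivative on a dense subset of the graph of its subdifferential. Recently Wang [18] settled the main problem left open in [2]: continuous convex functions on a separable Banach space are densely second order differentiable precisely when the space has martingale type 2.

Both theorems concern convex functions, but the generalized second derivative makes sense without convexity. It is used for nonconvex functionals in sensitivity analysis [4], and for an indicator function it expresses the curvature of a closed set. In $\mathbb R^n$ its existence can be obtained from the Moreau envelope, which differs from a concave function by a quadratic form; see [12] for prox-regular functions. That reduction depends on an inner product.

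We show that *convexity is not needed at all*. Let $X$ be separable and of martingale type 2, for instance a separable Hilbert space, or $L_p[0,1]$ or $W^{k,p}(\mathbb R^n)$ with $2\le p<\infty$. Then every proper lower semicontinuous function on $X$ has a generalized second derivative on a dense subset of its domain, and also on a dense subset of the graph of its proximal subdifferential. Epi-convergence is understood here in the norm topology. Both assumptions on $X$ are necessary; for the necessity of martingale type 2 we quote [18]. Applied to concave functions, the result gives Wang's existence theorem, together with differentiability of the subdifferential in norm.

The proof touches the function from below by smooth functions and enlarges their second derivatives until nothing more can be gained. The idea of nearly maximizing a derivative is due to Preiss [15]. Wang also works with the test functions of Fabian, Whitfield and Zizler [8] and with a monotone limit of Hessians, which he controls by a weighted trace. In our situation the limiting form is in general unbounded, so a trace over prescribed directions does not control it. Moreover, the difference quotients have no continuity. We deal with both difficulties by an exponential barrier, in the manner of Hopf's maximum principle [10], built on a convex cone. It yields a rank one gain at a cost which is an arbitrarily small fraction of that gain.

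The definitions are given in §2 and the test functions in §3. Section 4 introduces supporting forms, and §5, the core of the paper, shows how to improve them. The main theorems are proved in §6. Section 7 contains applications to convex functions, second differences and viscosity subjets.

## 2. Generalized second derivatives

Let $X$ be a real Banach space and let $f:X\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc). For $x\in\operatorname{dom}f$, $y\in X^*$ and $t\ne0$ put
$$\Delta_{f,x,y,t}(h)=\frac{f(x+th)-f(x)-t\langle y,h\rangle}{t^2}.$$
We call $y$ a *proximal subgradient* of $f$ at $x$ if, for some $C$ and all small $v$,
$$f(x+v)\ge f(x)+\langle y,v\rangle-C\|v\|^2 .$$
A lsc function $q:X\to(-\infty,\infty]$ is *purely quadratic* if $\operatorname{dom}q$ is a linear subspace and $q$ is a quadratic form on it.

**Definition 2.1.** A purely quadratic $q$ is the *generalized second derivative* of $f$ at $x$ relative to $y$ if, for every $h\in X$ and every sequence $t_j\to0$, $t_j\neq 0$,

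(α) there are $h_j\to h$ with $\limsup\Delta_{f,x,y,t_j}(h_j)\le q(h)$;

(β) for all $h_j\to h$ we have $\liminf\Delta_{f,x,y,t_j}(h_j)\ge q(h)$.

*Remarks.* (1) The sequences $h_j$ converge in norm. If (β) also holds for weakly convergent sequences, one speaks of *Mosco convergence*, the notion used for convex functions in [2, 7]. It cannot be required in general, since it fails for $-\|\cdot\|^2$ on $l_2$.

(2) Replacing $t$ by $-t$ amounts to replacing $h$ by $-h$. As $q$ is even, it suffices to consider $t_j>0$.

(3) If $q$ exists, then $y$ is a proximal subgradient. Indeed, (β) at $h=0$ gives $r>0$ such that $\Delta_{f,x,y,t}(h)\ge-1$ for $\|h\|\le r$ and $0<t\le r$. Now take $\|h\|=r$.

**Example.** Let $f$ be the indicator function of a closed set $K$. Then $q(h)$ is the least possible limit of $-\langle y,x_t-x\rangle/t^2$ over points $x_t\in K$ with $(x_t-x)/t\to h$. Thus $q$ is a second fundamental form of $K$ for the normal $y$; compare [13]. For the parabola $K=\{(s,s^2)\}$, with $x=0$ and $y=(0,-1)$, we get $q(h)=h_1^2$ on the line $h_2=0$. The pointwise limit of the quotients is $+\infty$ for every $h\ne0$, and so does not detect the curvature.

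## 3. Test functions

A Banach space has martingale type 2 if and only if it has an equivalent norm with modulus of smoothness of power type 2 [14]. The square of such a norm has a Lipschitz derivative. *In §§3–5, $X$ is separable and carries such a norm.*

Let $\mathcal A$ be the space of $C^1$ functions $U$ on $X$ whose derivative $U':X\to X^*$ is bounded, Lipschitz, and everywhere Gâteaux differentiable with respect to the norm of $X^*$. Put
$$|U|=\operatorname{Lip}U+\operatorname{Lip}U'.$$
Gâteaux differentiability is preserved under convergence in the Lipschitz seminorm, so $\mathcal A$ is a Banach space modulo constants. If $U\in\mathcal A$ and $\chi$ is a smooth real function with $\chi'$ and $\chi''$ bounded, then $\chi\circ U\in\mathcal A$.

For $U\in\mathcal A$ the quotients $\Delta_{U,x,U'(x),t}$ are equi-Lipschitz on bounded sets and tend pointwise to $\frac12\langle U''(x)h,h\rangle$. Hence *$f+U$ has a generalized second derivative at $x$ relative to $y+U'(x)$ if and only if $f$ has one relative to $y$*, and the two differ by this form.

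The following smoothing device comes from [8].

**Lemma 3.1.** *Let $p$ be convex, with $p$ and $p'$ Lipschitz, and let $\tau>0$. There is a convex $\tilde p\in\mathcal A$ such that $\tilde p$ and $\tilde p'$ are uniformly within $\tau$ of $p$ and $p'$, and have no larger Lipschitz constants.*

*Proof.* Choose vectors $e_j$ with dense linear span and $\sum\|e_j\|$ small. Let $\xi_j$ be independent random variables with a common smooth density supported in $[-1,1]$, and put $\tilde p(x)=\mathbb E\,p(x+\sum\xi_je_j)$. Only the differentiability of $\tilde p'$ needs an argument.

The map $s\mapsto\tilde p'(x+\sum_{j\le k}s_je_j)$ on $\mathbb R^k$ is a convolution with a smooth kernel, and is therefore differentiable. So the directional derivatives of $\tilde p'$ at $x$ exist and are linear on a dense subspace. Since $\tilde p'$ is Lipschitz, it is Gâteaux differentiable at $x$. □

**Lemma 3.2.** *Let $u$ be the square of a seminorm, with $\operatorname{Lip}u'\le A$, and let $\tau>0$. Then $p_\tau=(u+\tau^2)^{1/2}$ is convex, $\operatorname{Lip}p_\tau\le\sqrt A$ and $\operatorname{Lip}p_\tau'\le A/\tau$. Consequently there is a convex $p\in\mathcal A$ with*
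$$\sup|p-\sqrt u|\le\tau,\qquad \operatorname{Lip}p\le\sqrt A,\qquad\operatorname{Lip}p'\le2A/\tau .$$

*Proof.* Convexity is clear. From $0\le u(x-v)\le u(x)-\langle u'(x),v\rangle+\frac A2\|v\|^2$ we get $\|u'\|^2\le2Au$. Thus $p_\tau'=u'/(2p_\tau)$ has norm at most $\sqrt{A/2}$. The identity
$$p_\tau'(x)-p_\tau'(z)=\frac{u'(x)-u'(z)}{2p_\tau(x)}+\frac{p_\tau(z)-p_\tau(x)}{p_\tau(x)}\,p_\tau'(z)$$
gives $\operatorname{Lip}p_\tau'\le A/\tau$. Finally, apply Lemma 3.1 to $p_{\tau/2}$ with accuracy $\tau/2$. □

**Lemma 3.3.** *There is $\Theta\in\mathcal A$ with $\Theta(0)=0$ and $\Theta(v)\ge\min(\|v\|^3,\|v\|)$ for all $v$.*

*Proof.* Take $p\in\mathcal A$ within $\frac14$ of the norm. Take a smooth $\chi\ge0$ with $\chi(s)=0$ for $s\le\frac14$ and $\chi(s)=s+1$ for $s\ge\frac12$. Then $\Theta_0=\chi\circ p$ vanishes at $0$, and $\Theta_0(v)\ge\|v\|$ for $\|v\|\ge1$. The series
$$\Theta(v)=4\sum_{j\ge0}8^{-j}\Theta_0(2^jv)$$
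converges in $\mathcal A$. Its term with the least $j$ such that $2^j\|v\|\ge1$ gives the lower bound. □

We fix $\Theta$ from now on.

The bounded members of $\mathcal A$, normed by $\sup_X|\zeta(\cdot)|+|\zeta|$, form a Banach space. This space is stable under dilations, has a translation invariant norm, and contains a bump function, namely a smooth cut-off composed with $\Theta$. The smooth variational principle of Borwein and Preiss [3], in the form given by Deville, Godefroy and Zizler [6], therefore yields:

**(VP)** *If $g$ is proper, lsc and bounded below, and $\delta>0$, there is $\zeta\in\mathcal A$ with $|\zeta|\le\delta$ and $-\delta\le\zeta\le\delta$ such that $g+\zeta$ attains its minimum.*

We apply (VP) on closed sets by putting $g=+\infty$ outside them.

## 4. Supporting forms

Fix a proper lsc function $f$. A *positive form* is a continuous nonnegative quadratic form $R$ on $X$. We write
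$$\|R\|=\operatorname{Lip}R'=2\sup_{\|v\|\le1}R(v).$$

**Definition 4.1.** Let $R$ be a positive form and let $D\subset X$ be bounded and open. We denote by $S(R,D)$ the set of pairs $(U,x)\in\mathcal A\times D$ such that $f(x)<\infty$ and
$$(f+U)(z)\ge(f+U)(x)+R(z-x)\qquad(z\in D).\tag{4.1}$$
The union of these sets over all $D$ is denoted by $S(R)$.

The distance between two pairs is $|U_1-U_2|+\|x_1-x_2\|$. Keeping $D$ fixed allows us to pass to limits.

**Lemma 4.1.** *If $(U_j,x_j)\in S(R,D)$ converge to $(U,x)$ and $x\in D$, then $(U,x)\in S(R,D)$.*

*Proof.* For $z\in D$ we have $f(x_j)\le f(z)+U_j(z)-U_j(x_j)-R(z-x_j)$. Lower semicontinuity gives (4.1), and the choice $z=x_1$ shows that $f(x)<\infty$. □

The next lemma restores the inequality on $D$ after a local modification.

**Lemma 4.2.** *Let $(U,x)\in S(R,D)$, let $D_1$ be open with $x\in D_1\subset D$, and put $\hat U=U+\delta\Theta(\cdot-x)$ with $\delta>0$. There is $\theta>0$ such that every $(U_1,x_1)\in S(R,D_1)$ with $\operatorname{Lip}(U_1-\hat U)\le\theta$ and $\|x_1-x\|\le\theta$ belongs to $S(R,D)$.*

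*Proof.* There is $\beta>0$ with $\Theta(z-x)\ge\beta$ outside $D_1$. Since $x\in D_1$, we have $(f+U_1)(x_1)\le(f+U_1)(x)$. For $z\in D\setminus D_1$ it follows that
$$\begin{aligned}(f+U_1)(z)-(f+U_1)(x_1)&\ge R(z-x)+\delta\beta-\theta\operatorname{diam}D\\&\ge R(z-x_1)+\delta\beta-\theta(1+\|R\|)\operatorname{diam}D.\end{aligned}$$
It remains to take $\theta$ small. □

## 5. Improving a supporting form

Throughout this section we fix an integer $n\ge2$, a unit vector $h$, and $\lambda\in X^*$ with $\|\lambda\|=\lambda(h)=1$. Put
$$N(b)=n^3\|b-\lambda(b)h\|^2,\qquad\Sigma=\{b:1-\tfrac1n\le\lambda(b)\le1\}.$$
For a positive form $R$ put
$$m(R)=\inf\{R(b)+N(b):\lambda(b)=1\},\qquad A(R)=\|R\|+\operatorname{Lip}N'+n+1 .$$
The number $m(R)$ measures how small $R$ becomes near $h$. We show that it can be increased whenever a difference quotient stays above this level near $h$.

**Proposition 5.1.** *For $A\geq1$ and $\varepsilon>0$ there are $\underline\gamma>0$ and $C<\infty$ with the following property. Let $R$ be a positive form with $m(R)<n$ and $A(R)\le A$, and let $\rho>C$. Let $G$ be a lsc function on the ball $\|b\|\le\rho$, with values in $(-\infty,\infty]$, such that $G(0)=0$, $G\ge R$, and*
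$$G(b)+N(b)\ge m(R)+\tfrac1n\qquad(b\in\Sigma,\ \|b\|\le\rho).\tag{5.1}$$
*Then there are $z\in\operatorname{dom}G$, $V\in\mathcal A$, $\gamma\in[\underline\gamma,1]$ and a positive form $R_1\ge R$ such that*

1. *$\|z\|\le C$, $\operatorname{Lip}V\le C$ and $\operatorname{Lip}V'\le\varepsilon\gamma$;*
2. *$(G+V)(b)\ge(G+V)(z)+R(b-z)$ for $\|b\|\le\rho$;*
3. *the same inequality holds with $R_1$ in place of $R$ for $b$ near $z$;*
4. *$m(R_1)\ge m(R)+\gamma/(64n^3)$ and $\|R_1\|\le\|R\|+8A\gamma$.*

*Proof. The constants.* Choose $\tau\in(0,1)$ with $6\tau\sqrt A+9\tau^2\le1/(16n)$, and put
$$L=2\sqrt A,\qquad C_1=1+\frac{2A}\tau+n^3(1+L)|\Theta|,$$
$$c=\max\Big(\frac1\tau,\frac{8C_1}\varepsilon\Big),\qquad\sigma=\frac{e^{-c(\sqrt A+2)}}{16nc^2},\qquad\underline\gamma=\frac{c^2\sigma}{16},$$
$$C_0=3\sqrt{2n}+\sqrt A+3,\qquad C=L+C_1+AC_0 .$$
None of these depends on $R$, $G$ or $\rho$.

*The barrier.* Write $m=m(R)$, $u=R+N$ and $a=(m+\frac1{2n})^{1/2}$, so that $(2n)^{-1/2}\le a\le\sqrt A$. Let $p$ be given by Lemma 3.2, and put
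$$\varphi=a\lambda-p,\qquad H=G-R\ge0 .$$
The function $\varphi\in\mathcal A$ is concave, with $\operatorname{Lip}\varphi\le L$, $\operatorname{Lip}\varphi'\le2A/\tau$ and $\varphi(0)\ge-\tau$. Moreover,
$$\varphi(b)\ge-2\tau\quad\text{implies}\quad\sqrt{u(b)}\le a\lambda(b)+3\tau.\tag{5.2}$$
If such a point $b$ lies in $\Sigma$ and $\|b\|\le\rho$, then (5.1) gives
$$H(b)\ge m+\frac1n-u(b)\ge m+\frac1n-(a+3\tau)^2\ge\frac1{16n}.\tag{5.3}$$

Let $\Omega=\{b:\|b\|\le\rho,\ \lambda(b)\le1\}$ and $\omega=\sigma e^{c(\varphi+\tau)}$. Then $\omega(0)\ge\sigma$. On $\Omega$ we have $\varphi+\tau\le\sqrt A+2$, and hence $\omega\le1/(16nc^2)$.

*The point of contact.* By (VP) with $\delta=\sigma/4$, there is $\zeta$ such that $H-\omega+\zeta$ attains its minimum over $\Omega$ at some $z$. Put $w=\omega(z)$. Comparison with the origin yields
$$H(z)+\frac\sigma2\le w\le\frac1{16nc^2}.\tag{5.4}$$
In particular $e^{c(\varphi(z)+\tau)}\ge\frac12$, whence $\varphi(z)\ge-2\tau$. By (5.3) and (5.4), $z\notin\Sigma$. Thus
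$$\lambda(z)<1-\tfrac1n .$$
Also, (5.2) gives $\lambda(z)\ge-3\sqrt{2n}$ and $\|z-\lambda(z)h\|\le\sqrt A+3$. Hence $\|z\|\le C_0<\rho$, and $z$ is an interior point of $\Omega$.

*The perturbation.* Put $\gamma=c^2w/8$ and $\nu=\varphi'(z)$, and define
$$V_0=\zeta+cw\big[-\varphi+n^3(1+L)\Theta(\cdot-z)\big],$$
$$V=V_0-\langle R'(z),\cdot\rangle,\qquad R_1=R+\gamma\langle\nu,\cdot\rangle^2 .$$
By (5.4), $\underline\gamma\le\gamma\le1$ and $\sigma/4\le cw\le1$. Therefore $\operatorname{Lip}V\le C$ and
$$\operatorname{Lip}V'\le cwC_1=8C_1\gamma/c\le\varepsilon\gamma .$$
This proves (1). It is the decisive estimate: the cost is of order $cw$, while the gain is of order $c^2w$.

Let $E(b)=(H+V_0)(b)-(H+V_0)(z)$. Since $R$ is quadratic,
$$(G+V)(b)-(G+V)(z)=R(b-z)+E(b).$$
For $b\in\Omega$, write $s=\varphi(b)-\varphi(z)$. The minimality of $z$ gives
$$E(b)\ge w(e^{cs}-1-cs)+cw\,\Theta(b-z)\ge0.\tag{5.5}$$
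If $\|b\|\le\rho$ and $\lambda(b)>1$, then $\|b-z\|\ge1/n$, and so $n^3\Theta(b-z)\ge\max(1,\|b-z\|)$. Since $s\le L\|b-z\|$, (5.4) gives
$$E(b)\ge-H(z)-\sigma/2+cw\ge(c-1)w\ge0 .$$
This proves (2).

As $b\to z$ we have $s=\langle\nu,b-z\rangle+O(\|b-z\|^2)$. Hence, for $b$ near $z$,
$$w(e^{cs}-1-cs)\ge\tfrac14c^2ws^2\ge\gamma\langle\nu,b-z\rangle^2-O(\|b-z\|^4).$$
The last term is absorbed in (5.5) by $cw\,\Theta(b-z)\ge cw\|b-z\|^3$. This proves (3).

*The gain.* The bound on $\|R_1\|$ follows from $\|\nu\|\le2\sqrt A$. By concavity, $\varphi(z+rb)\le\varphi(z)+r\langle\nu,b\rangle$. Dividing by $r$ and letting $r\to\infty$, we obtain
$$\langle\nu,b\rangle\ge a\lambda(b)-\sqrt{u(b)}\qquad(b\in X).$$
Let $\lambda(b)=1$ and put $\ell=\sqrt{u(b)}\ge\sqrt m$. Then
$$R_1(b)+N(b)\ge\ell^2+\gamma(a-\ell)_+^2\ge m+(\ell-\sqrt m)^2+\gamma(a-\ell)_+^2\ge m+\frac\gamma2(a-\sqrt m)^2 .$$
As $a-\sqrt m\ge1/(4n\sqrt{n+1})$, statement (4) follows. □

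We return to the function $f$. For $(U,x)\in S(R)$ and $t>0$ put
$$G_t(b)=\frac{(f+U)(x+tb)-(f+U)(x)}{t^2}.\tag{5.6}$$

**Definition 5.1.** A pair $(U,x)\in S(R)$ is *$R$-tight* for $(h,n)$ if either $m(R)\ge n$, or for all sufficiently small $t>0$ there is $b\in\Sigma$ with
$$N(b)\le n+1,\qquad G_t(b)\le m(R)+\tfrac1n .$$

**Proposition 5.2.** *Let $(U_0,x_0)\in S(R_0,D)$ and $\eta>0$. There are a positive form $R\ge R_0$, a pair $(U_*,x_*)\in S(R_0,D)\cap S(R)$ within $\eta$ of $(U_0,x_0)$, and $\theta>0$, such that every pair in $S(R_0,D)\cap S(R)$ within $\theta$ of $(U_*,x_*)$ is $R$-tight.*

*Proof.* Put $\varepsilon=\eta/(64n^4+8)$. Starting from the given data, we construct increasing forms $R_j$ and pairs $(U_j,x_j)\in S(R_0,D)\cap S(R_j)$. If all pairs in this set within $\varepsilon2^{-j}$ of $(U_j,x_j)$ are $R_j$-tight, we stop.

Otherwise choose such a pair $(U,x)$ which is not $R_j$-tight. In particular $m(R_j)<n$. Put $\hat U=U+\delta\Theta(\cdot-x)$, where $0<\delta|\Theta|\le\varepsilon2^{-j}$. This only increases the quotients (5.6), so $(\hat U,x)$ lies in $S(R_j)$ and is not $R_j$-tight. Let $G_t$ denote its quotients. Choose $r>0$ such that the closed ball of radius $r$ about $x$ lies in $D$, and $G_t(b)\ge R_j(b)$ for $\|b\|\le r/t$.

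There are arbitrarily small $t>0$ such that $G_t(b)>m(R_j)+1/n$ for all $b\in\Sigma$ with $N(b)\le n+1$. For these $t$, condition (5.1) holds with $\rho=r/t$, since it is automatic where $N(b)>n+1$. Apply Proposition 5.1 to $R_j$ and $G_t$, with $A=\lceil A(R_j)\rceil$. It provides $z$, $V$, a number $\gamma_j$ and a form $R_{j+1}$. Put
$$U_{j+1}=\hat U+t^2V\Big(\frac{\cdot-x}t\Big),\qquad x_{j+1}=x+tz .$$
By (2) and (3) of that proposition, the new pair belongs to $S(R_0,B(x,r))\cap S(R_{j+1})$, where $B(x,r)$ is the open ball. By (1),
$$\|x_{j+1}-x\|\le Ct,\qquad\operatorname{Lip}(U_{j+1}-\hat U)\le Ct,\qquad\operatorname{Lip}(U_{j+1}'-\hat U')\le\varepsilon\gamma_j .$$
We take $t$ so small that Lemma 4.2 places the new pair in $S(R_0,D)$, and that its distance from $(U_j,x_j)$ is at most $3\varepsilon2^{-j}+\varepsilon\gamma_j$.

A step is taken only when $m(R_j)<n$, and it increases $m$ by at least $\gamma_j/(64n^3)$. Since $\gamma_j\le1$, the sum over all steps satisfies
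$$\sum\gamma_j\le64n^4+1.\tag{5.7}$$
Also $A(R_{j+1})\le(1+16\gamma_j)A(R_j)$, so the numbers $A(R_j)$ are bounded. Thus Proposition 5.1 is used with only finitely many values of $A$, and the $\gamma_j$ are bounded away from zero. By (5.7) the process stops. The total distance travelled is at most $\varepsilon(64n^4+7)<\eta$. □

## 6. Alexandrov's theorem without convexity

We first prove the result in the form of a variational principle.

**Theorem 6.1.** *Let $X$ be separable and of martingale type 2, normed as in §3. Suppose that a lsc function $f:X\to(-\infty,\infty]$ attains a finite minimum over a bounded open set $D$ at $x_0$, and let $\varepsilon>0$. Then there are $U\in\mathcal A$ and $x\in D$ with $|U|+\|x-x_0\|\le\varepsilon$, and positive forms $R_1\le R_2\le\cdots$, such that*

1. *$f+U$ attains its minimum over $D$ at $x$;*
2. *$(U,x)\in S(R_k)$ for every $k$;*
3. *$Q=\sup_kR_k$ is the generalized second derivative of $f+U$ at $x$ relative to $0$, even in the Mosco sense.*

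*In particular $f(x_0)\le f(x)\le f(x_0)+\varepsilon^2$, and $f$ has at $x$, relative to $-U'(x)$, the generalized second derivative*
$$q(v)=Q(v)-\tfrac12\langle U''(x)v,v\rangle\ge-\varepsilon\|v\|^2 .$$

*Proof.* Enumerate as $(h_k,n_k)$, $k\ge1$, all pairs consisting of a member of a countable dense subset of the unit sphere and an integer $n\ge2$. Choose a norming functional for each of these vectors.

We construct increasing forms $R_k$, bounded open sets $D_k$, pairs $(U_k,x_k)\in S(R_k,D_k)$ and numbers $\eta_k>0$. The closed ball of radius $\eta_k$ about $x_k$ will lie in $D_k$. Let $\mathcal C_k$ be the set of pairs in $S(R_k,D_k)$ at distance at most $\eta_k$ from $(U_k,x_k)$. It is nonempty, and it is closed by Lemma 4.1. We begin with $R_0=0$, $D_0=D$, $U_0=0$ and a small $\eta_0\le\varepsilon$.

At step $k$, apply Proposition 5.2 for $(h_k,n_k)$ to $(U_{k-1},x_{k-1})\in S(R_{k-1},D_{k-1})$, with $\eta=\eta_{k-1}/2$. We obtain $R_k$, $(U_*,x_*)$ and $\theta$, and we may assume $\theta\le\eta_{k-1}/2$. Choose $D_k\subset D_{k-1}$ with $(U_*,x_*)\in S(R_k,D_k)$, and put
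$$x_k=x_*,\qquad U_k=U_*+\delta\Theta(\cdot-x_*),\qquad0<\delta|\Theta|<\theta/2 .$$
We have $S(R_k,D_k)\subset S(R_{k-1},D_k)$. So Lemma 4.2 shows that $\mathcal C_k\subset S(R_{k-1},D_{k-1})$ if $\eta_k<\theta/2$ is small enough. Then $\mathcal C_k\subset\mathcal C_{k-1}$, and every pair in $\mathcal C_k$ is $R_k$-tight for $(h_k,n_k)$.

Since $\eta_k\to0$, the sets $\mathcal C_k$ have a common point $(U,x)$. It satisfies (1) and (2).

The function $Q$ is lsc. Its square root is a supremum of seminorms, so its domain is a subspace. On that subspace the bilinear forms of the $R_k$ converge, by polarization. Thus $Q$ is purely quadratic.

Let $G_t$ be given by (5.6). If $t_j\downarrow0$ and $v_j\to v$ weakly, then for each $k$ we have $G_{t_j}(v_j)\ge R_k(v_j)$ for large $j$. Positive forms are weakly lsc, and therefore
$$\liminf G_{t_j}(v_j)\ge Q(v).$$
This is (β) in its Mosco form.

Condition (α) is trivial if $v=0$ or $Q(v)=\infty$. Since $G_t(sb)=s^2G_{st}(b)$ for $s>0$, it remains to consider a unit vector $v$ with $Q(v)<\infty$.

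Fix an integer $n>Q(v)+1$. Choose $h$ in our dense set with $\|h-v\|\le1/n$, and use the notation of §5. We have $|\lambda(v)-1|\le\|h-v\|$. So if $h$ is close enough to $v$, the vector $b_0=v/\lambda(v)$ satisfies
$$Q(b_0)+N(b_0)=\frac{Q(v)}{\lambda(v)^2}+n^3\|b_0-h\|^2\le Q(v)+\frac1n .$$
Let $k$ be the index of $(h,n)$. Then $m(R_k)\le Q(v)+1/n<n$. By tightness, for every small $t>0$ there is $b\in\Sigma$ with $N(b)\le n+1$ and
$$G_t(b)\le Q(v)+2/n .$$
Such a vector satisfies
$$\|b-v\|\le\|b-\lambda(b)h\|+|\lambda(b)-1|+\|h-v\|\le4/n .$$
As $n$ is arbitrarily large, a diagonal choice gives (α). This proves (3).

The bounds on $f(x)$ follow from (1), and the formula for $q$ follows from §3. □

We can now state our main result.

**Theorem 6.2.** *For a Banach space $X$ the following are equivalent:*

1. *$X$ is separable and has martingale type 2.*
2. *Every proper lsc function on $X$ has a generalized second derivative at some point, relative to some functional.*
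3. *For every proper lsc $f$ on $X$, such points are dense in $\operatorname{dom}f$. Moreover, if $y_0$ is a proximal subgradient of $f$ at $x_0$, there are $x_j\to x_0$ and $y_j\to y_0$ in norm, with $f(x_j)\to f(x_0)$, such that $f$ has a generalized second derivative at $x_j$ relative to $y_j$.*

*Proof.* (1) ⇒ (3). Let $x_0\in\operatorname{dom}f$, and take an arbitrarily small closed ball about $x_0$ on which $f$ is bounded below. For large $K$, the function $f+K\Theta(\cdot-x_0)$ exceeds $f(x_0)+1$ on its boundary. By (VP), a small perturbation of this function attains its minimum over the ball at an interior point. Theorem 6.1 now gives a point of the ball at which $f$ has a generalized second derivative.

For the second assertion we may assume that $x_0=0$, $y_0=0$, $f(0)=0$, and that $f\ge-C\|\cdot\|^2$ on a closed ball of radius at most $1$, with $C\ge0$. Put
$$p=3(C+1)\big((1+\|\cdot\|^2)^{1/2}-1\big).$$
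Then $p(0)=0$, $p'(0)=0$, and $f+p\ge\|\cdot\|^2$ on the ball. Given $\tau>0$, take $\tilde p$ from Lemma 3.1. By (VP) with $\delta=\tau$, some $f+\tilde p+\zeta$ attains its minimum over the ball at a point $x_\tau$. Comparison with the origin gives
$$\|x_\tau\|^2\le f(x_\tau)+p(x_\tau)\le4\tau .$$
Thus $x_\tau$, $f(x_\tau)$ and $(\tilde p+\zeta)'(x_\tau)$ tend to zero with $\tau$. For small $\tau$, apply Theorem 6.1 to $f+\tilde p+\zeta$ at $x_\tau$, with $\varepsilon=\tau$.

(3) ⇒ (2) is obvious.

(2) ⇒ (1). By Remark (3) in §2, every 1-Lipschitz concave function on $X$ has a proximal subgradient at some point. Wang [18, Theorem 1.6] proves that a real Banach space with this property has martingale type 2. In particular $X$ is reflexive.

Suppose that $X$ is not separable. Like every reflexive space, it has a Markushevich basis $(e_i,e_i^*)_{i\in I}$; see [9]. This is a biorthogonal system, and by reflexivity both families have norm dense linear span. Hence $I$ is uncountable, while for any $x\in X$ and $y\in X^*$ we have $\langle e_i^*,x\rangle=\langle y,e_i\rangle=0$ for all but countably many $i$.

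Let $f$ be the indicator function of the closed cone $\{x:\langle e_i^*,x\rangle\ge0\text{ for all }i\}$. Given $x$ in the cone and $y\in X^*$, choose $i$ as above. For $t>0$ the quotient $\Delta_{f,x,y,t}$ vanishes at $e_i$ and equals $+\infty$ on the open half-space $\{e_i^*<0\}$. A generalized second derivative would thus be finite at $e_i$ and infinite at $-e_i$, which is impossible. □

*Remarks.* (1) The last example adapts the one given for $l_2(\Gamma)$ in [2, §3].

(2) We use [18] only for the necessity of martingale type 2. The existence proof uses neither Rademacher's theorem nor the finite dimensional theorem of Alexandrov.

## 7. Applications

We first return to the setting of [2]. The Taylor expansion in the next result is due to Wang [18, Theorem 1.1]. By [2, Theorem 3.1] it is equivalent to weak-$*$ Gâteaux differentiability of the subdifferential. We obtain differentiability in norm.

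**Corollary 7.1.** *Let $g$ be a continuous convex function on a separable Banach space of martingale type 2. For a dense set of points $x$ there is a positive form $P$ such that, for every $h$,*
$$g(x+th)=g(x)+t\langle g'(x),h\rangle+t^2P(h)+o(t^2),$$
*and $(y_t-g'(x))/t\to P'(h)$ in norm as $t\to0$, for every choice of $y_t\in\partial g(x+th)$.*

*Proof.* Take $f=-g$. The first paragraph of the proof of Theorem 6.2 gives a dense set of points $x$, each with some $U\in\mathcal A$ and forms $R_k\uparrow Q$ satisfying (2) and (3) of Theorem 6.1. Since $U-g$ has a local minimum at $x$, the function $g$ is differentiable there with $g'(x)=U'(x)$.

Write $\delta_t$ and $\Delta_t$ for the second difference quotients of $g$ and $U$ at $x$. For each $k$ and each bounded set we have, on that set,
$$0\le\delta_t\le\Psi_{k,t}:=\Delta_t-R_k$$
when $|t|$ is small. The convex functions $\delta_t$ are therefore eventually equi-Lipschitz on bounded sets. So the epi-convergence of $\Delta_t-\delta_t$ to $Q$ is pointwise convergence, and $Q$ is continuous. Thus $\delta_t$ converges pointwise to the positive form $P=\frac12\langle U''(x)\cdot,\cdot\rangle-Q$.

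Let $s_t=(y_t-g'(x))/t\in\partial\delta_t(h)$ and $M=|U|+\|Q\|$. For $\|v\|\le1$ and small $|t|$,
$$\langle s_t,v\rangle\le\delta_t(h+v)-\delta_t(h)\le\Psi_{k,t}(h)-\delta_t(h)+\langle\Psi_{k,t}'(h),v\rangle+M\|v\|^2 .$$
Now $\Psi'_{k,t}(h)$ tends in norm to $s^k=U''(x)h-R_k'(h)$. Consequently
$$\limsup_{t\to0}\|s_t-s^k\|\le\frac{Q(h)-R_k(h)}r+Mr\qquad(0<r\le1).$$
The right side can be made arbitrarily small, so $s_t$ converges in norm. Its limit is a subgradient of $P$ at $h$, and hence equals $P'(h)$. □

The points we have found are numerous enough to support a second order mean value inequality.

**Corollary 7.2.** *Let $f$ be proper and lsc on a separable Banach space of martingale type 2. Let $x_0\in\operatorname{dom}f$, $h\ne0$ and $\alpha\in\mathbb R$ satisfy*
$$f(x_0+h)+f(x_0-h)-2f(x_0)>2\alpha .$$
*Then every neighbourhood of the segment $[x_0-h,x_0+h]$ contains a point at which $f$ has a generalized second derivative $q$ with $q(h)>\alpha$.*

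*Proof.* Assume that $x_0=0$ and $f(0)=0$. Choose $\lambda\in X^*$ with $\lambda(h)=1$, and put $\pi z=z-\lambda(z)h$. There are $\alpha_1>\alpha$ and $\beta$ such that $g=f-\alpha_1\lambda^2-\beta\lambda$ is positive at $\pm h$.

For small $r$, the tube $\{|\lambda(z)|\le1,\ \|\pi z\|\le r\}$ lies in the given neighbourhood, $g$ is bounded below on it, and $g\ge\theta$ on its two ends for some $\theta>0$. For large $K$, the function $g+K\Theta\circ\pi$ is at least $\theta$ on the whole boundary of the tube, and it vanishes at the origin.

Apply (VP), and then Theorem 6.1, each with a small parameter $\varepsilon$. Since $\Theta\circ\pi$ is constant in the direction $h$, we obtain a point of the tube at which $q(h)\ge\alpha_1-2\varepsilon\|h\|^2>\alpha$. □

Finally we obtain a substitute for the combination of Alexandrov's theorem with Jensen's lemma, which underlies the finite dimensional theory of viscosity solutions [5, Appendix].

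**Corollary 7.3.** *Let $f$ be proper and lsc on a separable Banach space of martingale type 2. Let $\psi$ be of class $C^2$, and suppose that $f-\psi$ has a local minimum at $x_0\in\operatorname{dom}f$. Then there are $x_j$, $y_j$ and continuous quadratic forms $P_j$ with*
$$\big(x_j,f(x_j),y_j,P_j\big)\to\big(x_0,f(x_0),\psi'(x_0),\tfrac12\langle\psi''(x_0)\cdot,\cdot\rangle\big)$$
*in norm, such that $f$ has a generalized second derivative $q_j\ge P_j$ at $x_j$ relative to $y_j$.*

*Proof.* Apply Theorem 6.1 to $f-\psi$ with $\varepsilon=1/j$, obtaining $(U_j,x_j)$. Take $y_j=(\psi-U_j)'(x_j)$ and $P_j=\frac12\langle(\psi-U_j)''(x_j)\cdot,\cdot\rangle$. □

In these spaces, let $F$ be norm continuous, and suppose that $F(x,f(x),y,P)\ge0$ whenever $P$ is a continuous quadratic form lying below a generalized second derivative of $f$ at $x$ relative to $y$. Corollary 7.3 shows that the inequality then holds for all $C^2$ test functions touching $f$ from below, that is, in the viscosity sense.

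## Bibliography

1. A. D. Alexandrov, *Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it*, Leningrad State Univ. Ann. Math. Ser. **6** (1939), 3–35.
2. J. M. Borwein and D. Noll, *Second order differentiability of convex functions in Banach spaces*, Trans. Amer. Math. Soc. **342** (1994), 43–81.
3. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
4. C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720.
5. M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. **27** (1992), 1–67.
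6. R. Deville, G. Godefroy, and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.
7. C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc. **334** (1992), 281–301.
8. M. Fabian, J. H. M. Whitfield, and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math. **44** (1983), 262–276.
9. P. Hájek, V. Montesinos, J. Vanderwerff, and V. Zizler, *Biorthogonal systems in Banach spaces*, Springer, New York, 2008.
10. E. Hopf, *Elementare Bemerkungen über die Lösungen partieller Differentialgleichungen zweiter Ordnung vom elliptischen Typus*, Sitzungsber. Preuss. Akad. Wiss. **19** (1927), 147–152.
11. N. Kato, *On the second derivatives of convex functions on Hilbert spaces*, Proc. Amer. Math. Soc. **106** (1989), 697–705.
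12. P. D. Khanh, B. S. Mordukhovich, V. T. Phat, and L. D. Viet, *Generalized twice differentiability and quadratic bundles in second-order variational analysis*, arXiv:2501.02067.
13. D. Noll, *Generalized second fundamental form for Lipschitzian hypersurfaces by way of second epi derivatives*, Canad. Math. Bull. **35** (1992), 523–536.
14. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.
15. D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal. **91** (1990), 312–345.
16. R. T. Rockafellar, *Maximal monotone relations and the second derivatives of nonsmooth functions*, Ann. Inst. H. Poincaré Anal. Non Linéaire **2** (1985), 167–184.
17. R. T. Rockafellar, *Generalized second derivatives of convex functions and saddle functions*, Trans. Amer. Math. Soc. **322** (1990), 51–77.
18. Z. Wang, *Second-order differentiability of convex functions in infinite dimensions*, arXiv:2612.00623.
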